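# High-Order Tracking through Active-Set Changes with One Splitting Iteration per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting schemes that run a fixed number of iterations per sampling period $h$ track parametric programs with error $O(h)$. It is shown that every order can be reached with a fixed budget, whatever the pattern of active-set changes. The programs are polynomial, multi-convex and box-constrained, and the tracked solution satisfies linear independence and strong second-order sufficiency. A multi-level look-ahead scheme executes either one splitting iteration or one residual test per sample. If it is started near the solution, $h$ is small and the parameter has differences of size $O(h^i)$ for $i\le p$, then its error is $O(h^p)$ at every sample after a short start-up. With a Lipschitz plant in closed loop, this gives the second order of Newton-type methods. For general convex semi-algebraic sets, order $p-\varepsilon$ is obtained under strong regularity and local linear convergence of the iteration. Among schemes that combine iterates linearly, an example shows that a fixed budget with bounded look-ahead cannot exceed order one, and that order $p$ cannot be exceeded by linear prediction.

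## I. Introduction

A real-time NMPC controller has to follow the solution of a parametric nonlinear program while spending a fixed amount of work per sample. Newton-type methods solve one quadratic program per sample. Their error is of second order in the parameter difference, even when the active set changes [3], [4]. Splitting methods replace the quadratic program by block steps, which are cheap and can be distributed. Hours and Jones [1], [2] analysed such a method, made of $M$ proximal sweeps on an augmented Lagrangian and one multiplier update, and obtained a first-order error bound. In [1] they attribute the lower order to the multiplier update, and doubt that augmented Lagrangian schemes can rival Newton's method locally. This paper asks whether the loss of order is unavoidable.

Higher orders are known for smooth solution paths. Prediction-correction methods reach them on unconstrained problems, by Hessian inversion [5] or by extrapolation of past iterates [6]. At an active-set change, however, the solution path generally has a corner. The closest result that allows nonsmooth terms is due to Bastianello, Carli and Simonetto [7], who extrapolate a strongly convex problem one sample ahead. Their bound retains a term of order $h$ whose coefficient decays geometrically with the number of iterations, so order $p$ requires about $\log(1/h)$ iterations per sample. Decentralised real-time iterations [8] also rest on a linear contraction. We know of no earlier result that gives an order above one at active-set changes with a fixed number of splitting iterations.

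For box-constrained polynomial programs with a regular solution branch, we prove that the iteration of [1] can reach any order $p$ permitted by the smoothness of the parameter (Theorem 1). One iteration or one residual test per sample suffices. Strict complementarity is not assumed, and active-set changes may be simultaneous, tangential or arbitrarily close in time. We also identify the obstacle to higher order, which is already present without multipliers. A scheme that combines iterates linearly, runs $N$ iterations per sample and looks $H$ samples ahead needs $N(H+1)\gtrsim\log(1/h)$ to exceed order one uniformly in the dimension (Theorem 3). Our scheme has $N=1$ and $H=O(\log(1/h)\log\log(1/h))$.

The idea is to do the work for a corner before it is reached. Along a polynomial prediction of the parameter, semi-algebraicity bounds the number of corners, and bisection isolates them. Long predictions leave time for this but are inaccurate. They are therefore refined by ever shorter ones, each of which needs only a bounded number of iterations per point. Several ingredients are borrowed: solving ahead of time [9], [10], updating at several rates [11], nested iteration [12], adaptive bisection [13] and rate-monotonic scheduling [14].

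Section II fixes notation and Section III states the scheme. Section IV collects properties of the solution map, the iteration and the predictor, from which Section V derives the error bounds. Section VI treats implementation and closed-loop NMPC. Section VII contains the lower bounds.

## II. Background definitions

The maximum norm is denoted by $|\cdot|$ and the Euclidean norm by $\|\cdot\|$. For a finite set, $|I|$ is its cardinality. We write $\Delta s_k=s_k-s_{k-1}$, and $\mathcal S_r$ for the set of points within distance $r$ of a set $\mathcal S$. The normal cone to a closed convex set $\Omega$ is $\mathcal N_\Omega$. A function of several blocks is *multi-convex* (*multi-affine*) if it is convex (affine) in each block separately.

**Definition 1 (Regular sequence).** Let $p\ge2$ and $\Lambda,h>0$. A sequence $(s_k)_{k\ge1-p}$ in $\mathcal S$ is $(p,\Lambda,h)$*-regular* if $|\Delta^is_k|\le\Lambda h^i$ for $i=1,\dots,p$, wherever these differences are defined.

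Samples with period $h$ of a path in $\mathcal S$ whose first $p$ derivatives are bounded by $\Lambda$ are regular.

**Definition 2 (Strong regularity [15]).** A solution $w^\circ$ of $0\in F(w,s^\circ)+\mathcal N_\Omega(w)$ is *strongly regular* if, for small $y$, the inclusion
$$y\in F(w^\circ,s^\circ)+\nabla_wF(w^\circ,s^\circ)(w-w^\circ)+\mathcal N_\Omega(w)$$
has a locally unique solution that is Lipschitz in $y$.

If $F$ is $C^1$, the inclusion $y\in F(w,s)+\mathcal N_\Omega(w)$ then has a locally unique solution that is Lipschitz in $(y,s)$ near $(0,s^\circ)$ [15, Theorem 2.1].

We use three standard facts on semi-algebraic sets [16].

- A first-order formula over the reals is equivalent to a Boolean combination of polynomial sign conditions.
- The members of a semi-algebraic family of subsets of $\mathbb R$ have a uniformly bounded number of components.
- For every $\nu$, each member of a semi-algebraic family of univariate functions is $C^\nu$, with monotone derivatives up to order $\nu$, between a uniformly bounded number of points.

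## III. Tracking time-dependent multi-convex programs

### A. Problem formulation

We consider
$$\text{minimise } f(z,s)\quad\text{s.t.}\quad g(z,s)=0,\quad z\in\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_P, \tag{1}$$
with $z\in\mathbb R^{n_z}$, $g(z,s)\in\mathbb R^{n_g}$ and $s$ in a compact set $\mathcal S$. Put $w=(z,\mu)$, $\Omega=\mathcal Z\times\mathbb R^{n_g}$ and
$$L_\rho(w,s)=f(z,s)+\mu^\top g(z,s)+\tfrac\rho2\|g(z,s)\|^2,\qquad F=(\nabla_zL_0,\;g).$$
KKT points solve $0\in F(w,s)+\mathcal N_\Omega(w)$. They are the zeros of the residual
$$R(w,s)=w-\Pi\big(w-F(w,s)\big),$$
where $\Pi$ is the Euclidean projection onto $\Omega$.

**Assumption 1.** The functions $f$ and $g$ are polynomial. With respect to $z$, $f$ is multi-convex and $g$ is multi-affine. The $\mathcal Z_i$ are compact boxes with non-empty interior.

Polynomial data and boxes are also the setting of [2].

**Assumption 2.** There is a continuous branch $w^*(s)$ of KKT points on a neighbourhood of $\mathcal S$, at each point of which:

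1. the columns of $\nabla_zg$ that belong to coordinates strictly inside their bounds have rank $n_g$;
2. $\nabla^2_{zz}L_0$ is positive definite on $\{d:\ \nabla_zg\,d=0,\ d_i=0\text{ whenever }(\nabla_zL_0)_i\neq0\}$.

These are linear independence and strong second-order sufficiency. They imply strong regularity [15, Theorem 4.1].

### B. A multi-level look-ahead scheme

The *basic iteration* $T(w,s)$ is that of [1], preceded by a projection of $z$ onto $\mathcal Z$. It makes $M$ sweeps over $i=1,\dots,P$ of
$$z_i\leftarrow\operatorname*{argmin}_{x\in\mathcal Z_i}\ L_\rho(z_1,\dots,x,\dots,z_P,\mu,s)+\tfrac{\alpha_i}2\|x-z_i\|^2,\qquad\alpha_i>0,$$
and then sets $\mu\leftarrow\mu+\rho g(z,s)$. The scheme of [1] is $\bar w_k=T(\bar w_{k-1},s_k)$. We write $T^m$ for $m$ iterations at a frozen parameter.

Let $\sigma_n$ be the polynomial of degree less than $p$ with $\sigma_n(k)=s_k$ for $n-p<k\le n$. Our scheme has levels $j=0,\dots,J$, with periods $\ell_j=2^j\ell$, where $\ell$ is a power of two. *Job* $(j,n)$ is released at a sample $n$ divisible by $\ell_j$ and is due at sample $n+\ell_j$. It builds a piecewise polynomial model $W_{j,n}$ of $w^*\circ\sigma_n$ on the window
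$$I_{j,n}=\{n+\ell_j,\dots,n+3\ell_j-1\}.$$
The integers $\ell,J,m_j$ and the thresholds $\epsilon_j$ are chosen in Section V.

> **Algorithm 1: Job $(j,n)$**
>
> *Input:* $\sigma_n$ and a guess $V(k)$, $k\in I_{j,n}$. Call Fit$(I_{j,n})$, where Fit$(I)$ does the following.
>
> 1. If $|I|\le p$, take all points of $I$ as nodes. Otherwise take $\min I+i\lfloor(|I|-1)/(p-1)\rfloor$ for $i=0,\dots,p-1$.
> 2. At each node $k$ compute $T^{m_j}(V(k),\sigma_n(k))$. Let $Q$ be the interpolation polynomial of these values.
> 3. If $|I|>p$, run the *test*: is $|R(Q(t),\sigma_n(t))|\le\epsilon_j$ for all real $t\in[\min I,\max I]$?
> 4. If $|I|\le p$ or the test succeeds, set $W_{j,n}=Q$ on $I$. Otherwise call Fit on both halves of $I$.

An *operation* is one evaluation of $T$ or one test. Section VI-A shows that a test needs a bounded number of evaluations of $F$, whatever the length of $I$. Let $n_j(k)=\ell_j(\lfloor k/\ell_j\rfloor-1)$, which is the release time of the last level-$j$ job due at or before sample $k$.

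> **Algorithm 2: Look-ahead tracking**
>
> *Input:* a point $w_{\rm in}$. At each sample $k\ge0$, read $s_k$ and do the following.
>
> 1. If $k\ge2\ell_J$, output $\bar w_k=\Pi\big(W_{0,n_0(k)}(k)\big)$.
> 2. Release job $(j,k)$ for every $j$ such that $\ell_j$ divides $k$ and $k\ge2\ell_J-2\ell_j$. For $j<J$, its guess is $V=W_{j+1,n_{j+1}(k)}$. For $j=J$, its guess is the constant $W_{J,k-\ell_J}(k)$, or $w_{\rm in}$ if $k=0$.
> 3. Execute one operation of the unfinished job of lowest level, if there is one.

The guesses are defined where they are needed. Indeed, for $j<J$ the difference $k-n_{j+1}(k)$ equals $2\ell_j$ or $3\ell_j$, so $I_{j,k}\subset I_{j+1,n_{j+1}(k)}$. The condition $k\ge2\ell_J-2\ell_j$ ensures that this parent job was released.

## IV. Theoretical tools

The radius $r$ below may be decreased from one lemma to the next.

### A. The solution map

**Lemma 1 (Error bound).** There are $r,\lambda>0$ and $\kappa\ge1$ such that, for $s,s'\in\mathcal S_r$ with $|s-s'|\le r$ and for $|w-w^*(s)|\le r$,
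$$|w^*(s)-w^*(s')|\le\lambda|s-s'|, \tag{2}$$
$$\kappa^{-1}|w-w^*(s)|\le|R(w,s)|\le\kappa|w-w^*(s)|. \tag{3}$$
Moreover, there are finitely many closed balls, on each of which $w^*$ is semi-algebraic, such that every $r$-ball centred in $\mathcal S$ lies in one of them.

*Proof.* By compactness it suffices to argue near one parameter. By continuity, $w^*$ is the locally unique solution given by strong regularity. This yields (2) and shows that its graph is locally defined by a first-order formula. The upper bound in (3) holds because $R$ is locally Lipschitz and vanishes at $w^*(s)$. For the lower bound, put $\tilde w=w-R(w,s)$. The characterisation of the projection gives
$$y:=R(w,s)+F(\tilde w,s)-F(w,s)\in F(\tilde w,s)+\mathcal N_\Omega(\tilde w).$$
Since $|y|=O(|R|)$, strong regularity gives $|\tilde w-w^*(s)|=O(|R|)$, and (3) follows. ∎

**Lemma 2 (Corners along polynomial arcs).** Given $p$ and $\Lambda$, there are $B\ge1$ and $\Gamma>0$ with the following property. Let $h>0$, and let $\sigma$ be a polynomial of degree less than $p$ on an interval. Suppose that its values lie in an $r$-ball centred in $\mathcal S$ and that $|\sigma^{(i)}|\le3\Lambda h^i$ for $1\le i<p$. Then, outside at most $B$ points, $w^*\circ\sigma$ is $C^p$ and $|(w^*\circ\sigma)^{(p)}|\le\Gamma h^p$.

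*Proof.* Fix $\bar s\in\mathcal S$. Let $\mathcal A(s)$ be the set of coordinates of $z^*(s)$ that are at a bound, and let $A$ be the support of $\nabla_zL_0(w^*(\bar s),\bar s)$. Near $\bar s$, continuity gives $A\subset\mathcal A(s)\subset\mathcal A(\bar s)$.

For each $E$ with $A\subset E\subset\mathcal A(\bar s)$, consider the equations
$$z_i=z_i^*(\bar s)\ \ (i\in E),\qquad(\nabla_zL_0)_i=0\ \ (i\notin E),\qquad g=0.$$
By Assumption 2, their Jacobian at $w^*(\bar s)$ is non-singular. They therefore define an analytic function $w^E$. On a small closed ball around $\bar s$, we have $w^*(s)=w^{\mathcal A(s)}(s)$, and the sets $\{s:\mathcal A(s)=E\}$ are semi-algebraic.

By compactness, we may assume that the arc lies in one of finitely many such balls. The sets $\{t:\mathcal A(\sigma(t))=E\}$ form a semi-algebraic family in the coefficients of $\sigma$ and the end points of the interval. Hence $\mathcal A\circ\sigma$ is locally constant outside a bounded number of points. Between these points $w^*\circ\sigma=w^E\circ\sigma$, and every term in the chain rule for the $p$-th derivative is $O(h^p)$. ∎

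### B. Local rate of the basic iteration

The analysis uses a single property of $T$.

**Property 1.** There are $c\ge1$ and $q\in(0,1)$ such that
$$|T^m(w,s)-w^*(s)|\le cq^m|w-w^*(s)|$$
for all $m\ge1$, $s\in\mathcal S_r$ and $|w-w^*(s)|\le r$.

The next lemma takes the place of the contraction estimate of [1]. Its ingredients are classical [17], [18].

**Lemma 3.** For every sufficiently large $\rho$, Property 1 holds with $c=1$ and $q=\frac12$ for all sufficiently large $M$.

*Proof.* Fix $\bar s\in\mathcal S_r$ and define $A$ as in Lemma 2. For $s$ in a compact neighbourhood $U$ of $\bar s$, the entries of $\nabla_zL_0(w^*(s),s)$ in $A$ keep their signs. At $w^*(s)$,
$$\nabla_zL_\rho=\nabla_zL_0,\qquad\nabla^2_{zz}L_\rho=\nabla^2_{zz}L_0+\rho\nabla_zg^\top\nabla_zg.$$
By Assumption 2 and Finsler's lemma, after shrinking $U$, this Hessian is positive definite on $\{d:d_A=0\}$ for all $s\in U$ and all large $\rho$. Cover $\mathcal S_r$ by finitely many such sets, and fix $\rho\ge8\kappa$ large enough for all of them. Constants denoted by $K$ may depend on $\rho$, but not on $M$, $s$ or $w$.

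Choose $r_1,\theta>0$ such that, within distance $r_1$ of $w^*(s)$, the entries of $\nabla_zL_\rho$ in $A$ stay away from zero and $L_\rho(\cdot,\mu,s)$ is $\theta$-strongly convex on
$$\mathcal C=\{z\in\mathcal Z:\ z_A=z_A^*(s),\ |z-z^*(s)|\le r_1\}.$$

Let $e=|w-w^*(s)|$. Each block subproblem is strongly convex. Its solution is thus Lipschitz in the remaining data, and it equals the corresponding block of $z^*(s)$ when $e=0$. Consequently, the result of sweep $l$ satisfies $|z^{(l)}-z^*(s)|\le K^le$. Given $M$, take $e$ so small that all intermediate points stay within $r_1$ and that the proximal terms cannot cancel the partial derivatives in $A$. Then $z^{(l)}\in\mathcal C$ for $1\le l\le M$.

Let $z^\infty$ minimise $L_\rho(\cdot,\mu,s)$ on $\mathcal C$, and put $\mu^\infty=\mu+\rho g(z^\infty,s)$ and $w^\infty=(z^\infty,\mu^\infty)$. Strong convexity gives $|w^\infty-w^*(s)|\le Ke$. For small $e$, the point $z^\infty$ is therefore critical on all of $\mathcal Z$, and $R(w^\infty,s)=(0,(\mu^\infty-\mu)/\rho)$. By (3),
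$$|w^\infty-w^*(s)|\le\tfrac18\big(|w^\infty-w^*(s)|+e\big),\qquad\text{so}\qquad|w^\infty-w^*(s)|\le e/7.$$

Put $\Phi_l=L_\rho(z^{(l)},\mu,s)-L_\rho(z^\infty,\mu,s)$ and $\delta_l=\|z^{(l)}-z^{(l-1)}\|$. The block optimality conditions give an element of $\nabla_zL_\rho+\mathcal N_{\mathcal Z}$ at $z^{(l)}$ of norm at most $K\delta_l$. For $1\le l\le M$, strong convexity and the descent of each sweep then give
$$\tfrac\theta2\|z^{(l)}-z^\infty\|^2\le\Phi_l\le\frac{K^2\delta_l^2}{2\theta},\qquad\Phi_{l-1}-\Phi_l\ge\tfrac12\big(\min_i\alpha_i\big)\delta_l^2 .$$
So $\Phi_1\le Ke^2$, and $\Phi_l$ decreases geometrically. It follows that $|T(w,s)-w^\infty|\le K\vartheta^Me$, with $\vartheta<1$ independent of $M$. Choose $M$ with $K\vartheta^M\le\frac13$, and then $r$ small enough. ∎

### C. Prediction of the parameter

**Lemma 4.** Let $(s_k)$ be $(p,\Lambda,h)$-regular. For integers $0\le n\le n'\le k$,
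$$|\sigma_{n'}(k)-\sigma_n(k)|\le\Lambda\big((k-n)h\big)^p. \tag{4}$$
If $(X+p)h\le1$, then $|\sigma_n^{(i)}|\le3\Lambda h^i$ on $[n,n+X]$ for $1\le i<p$. The first statement uses only samples up to $n'$, and the second only samples up to $n$.

*Proof.* The polynomial $\sigma_a-\sigma_{a-1}$ vanishes at $a-1,\dots,a-p+1$ and equals $\Delta^ps_a$ at $a$. Its value at $k$ is therefore $\binom{k-a+p-1}{p-1}\Delta^ps_a$. The sum of these coefficients over $n<a\le k$ is $\binom{k-n+p-1}{p}\le(k-n)^p$, which proves (4).

Next, Newton's formula reads
$$\sigma_n(n+x)=\sum_{a<p}\frac{x(x+1)\cdots(x+a-1)}{a!}\,\Delta^as_n .$$
Its $i$-th derivative on $[0,X]$ is bounded by $\sum_{a\ge i}\Lambda h^a(X+p)^{a-i}/(a-i)!\le3\Lambda h^i$. ∎

## V. Error analysis of the look-ahead scheme

### A. Tuning

Increase $\Gamma$ so that $\Gamma\ge3^p\lambda\Lambda$, and put
$$\omega=11^{p-1},\qquad\tau_j=\Gamma(\ell_jh)^p,\qquad\epsilon_j=3\kappa\tau_j.$$
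Let $m$ and $m_*$ be the least positive integers with
$$cq^m\le\frac1{2^{p+2}\kappa^2\omega},\qquad cq^{m_*}r\le\frac{\Gamma h^p}{\omega}. \tag{5}$$
Set $m_j=m$ for $j<J$ and $m_J=m_*$. Let $\ell$ be the least power of two, and then $J\ge0$ the least integer, such that
$$\ell\ge12B(pm+1)\log_2(4\ell),\qquad\ell_J\ge6B(pm_*+1)\log_2(2\ell_J). \tag{6}$$
The numbers $m$ and $\ell$ do not depend on $h$, whereas $m_*=O(\log(1/h))$ and $\ell_J=O(\log(1/h)\log\log(1/h))$. In particular $\ell_Jh\to0$, so there is $h_0>0$ such that, for $h\le h_0$,
$$(3\ell_J+p)h\le1,\qquad9\Lambda\ell_Jh\le r,\qquad18\omega\lambda\Lambda\ell_Jh\le r,\qquad8\kappa^2\tau_J\le r. \tag{7}$$
By Lemma 4 and (7), the arc $\sigma_n$ on $[n,n+3\ell_j]$ stays within $9\Lambda\ell_jh\le r$ of $s_n$ and satisfies the hypotheses of Lemma 2.

### B. Accuracy and cost of a job

**Lemma 5.** Let $h\le h_0$ and $y=w^*\circ\sigma_n$. Suppose that, for $k\in I_{j,n}$, the guess of job $(j,n)$ satisfies
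$$|V(k)-y(k)|\le r,\qquad cq^{m_j}|V(k)-y(k)|\le\tau_j/\omega. \tag{8}$$
Then the job ends after at most $C_j=3B(pm_j+1)\log_2(2\ell_j)$ operations, and
$$|W_{j,n}(k)-y(k)|\le3\kappa^2\tau_j\qquad(k\in I_{j,n}). \tag{9}$$

*Proof.* By Property 1, every node value is within $\tau_j/\omega$ of $y$ at that node. This settles (9) on sets with $|I|\le p$.

Let $|I|>p$ and $\bar I=[\min I,\max I]$. The nodes are equally spaced, and the length of $\bar I$ is at most $2(p-1)$ times their spacing. On $\bar I$, the absolute values of the Lagrange basis polynomials therefore sum to at most
$$\big(2(p-1)\big)^{p-1}\frac{2^{p-1}}{(p-1)!}\le\omega .$$

*A successful test implies (9).* By (2) and Lemma 4, $y$ varies by at most $6\lambda\Lambda\ell_jh$ on $\bar I$. As the basis polynomials sum to one, (7) gives
$$|Q(t)-y(t)|\le\tau_j+6\omega\lambda\Lambda\ell_jh\le r\qquad(t\in\bar I).$$
Hence (3) applies, and a successful test yields $|Q-y|\le\kappa\epsilon_j=3\kappa^2\tau_j$.

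*The test succeeds away from corners.* Suppose that $\bar I$ contains none of the exceptional points of Lemma 2. Interpolation of the exact values has error at most $\Gamma h^p(2\ell_j)^p/p!\le2\tau_j$, and the node errors add at most $\tau_j$. By (3), the residual is at most $3\kappa\tau_j=\epsilon_j$.

The intervals $\bar I$ at a given depth of the recursion are disjoint, so at most $B$ of them are split. Splitting occurs at fewer than $\log_2(2\ell_j)$ depths. Fit is thus called at most $1+2B\log_2(2\ell_j)\le3B\log_2(2\ell_j)$ times, and each call costs at most $pm_j+1$ operations. ∎

### C. Tracking estimate

**Theorem 1 (Order $p$ with one operation per sample).** Let Assumptions 1 and 2 hold, and choose $\rho$ and $M$ so that Property 1 holds, for instance as in Lemma 3. Fix $p\ge2$ and $\Lambda>0$, and tune Algorithm 2 as in Section V-A. If $h\le h_0$, the sequence $(s_k)$ is $(p,\Lambda,h)$-regular and $|w_{\rm in}-w^*(s_0)|\le r/2$, then every job is finished when due, and
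$$|\bar w_k-w^*(s_k)|\le4\kappa^2\,\Gamma\,\ell^p\,h^p\qquad\text{for all }k\ge2\ell_J. \tag{10}$$
The bound at sample $k$ requires regularity only up to sample $k$. The constant in (10) and $h_0$ depend only on $p,\Lambda,c,q,r,\kappa,\lambda,B$ and $\Gamma$.

*Proof.* Suppose that job $(j,n)$ satisfies (9). Let $k\in I_{j,n}$ and $n\le n'\le k$, with $\sigma_{n'}(k)\in\mathcal S_r$. By (2) and (4),
$$|W_{j,n}(k)-w^*(\sigma_{n'}(k))|\le3\kappa^2\tau_j+\lambda\Lambda(3\ell_jh)^p\le4\kappa^2\tau_j. \tag{11}$$

We prove by induction on $k$ that all jobs due at or before sample $k$ were finished when due and satisfy (9). This is vacuous for $k=0$. Assume it for $k$.

*Every job $(j,n)$ with $n\le k$ satisfies (8).* If $j<J$, its parent was due at or before $n$. Apply (11) to the parent, with the child's release time as $n'$. The error of the guess is then at most
$$4\kappa^2\tau_{j+1}=2^{p+2}\kappa^2\tau_j ,$$
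and (8) follows from (5) and (7).

If $j=J$, the constant guess is within $r/2$ of $w^*(s_n)$. This holds by hypothesis for $n=0$, and otherwise by (7) and (11), since $\sigma_n(n)=s_n$. On the window, $w^*\circ\sigma_n$ differs from $w^*(s_n)$ by at most $9\lambda\Lambda\ell_Jh\le r/2$. The error of the guess is thus at most $r$, and (5) gives (8).

By Lemma 5, each of these jobs needs at most $C_j$ operations and satisfies (9) on completion.

*Jobs due at sample $k+1$ are finished in time.* By (6),
$$\sum_{j=0}^J\frac{C_j}{\ell_j}\le\frac{3B(pm+1)}{\ell}\sum_{j\ge0}\frac{\log_2(2\ell)+j}{2^j}+\frac12=\frac{6B(pm+1)\log_2(4\ell)}{\ell}+\frac12\le1 .$$
Let job $(j,n)$ be due at $k+1=n+\ell_j$. All jobs of level at most $j$ released before $n$ were due by $n$, so they are finished. While job $(j,n)$ is unfinished, each of the samples $n,\dots,k$ is spent on it or on a lower-level job released during these samples. Together, these jobs need at most $\sum_{i\le j}C_i\ell_j/\ell_i\le\ell_j$ operations. Hence job $(j,n)$ is finished in time, which completes the induction.

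Finally, apply (11) to job $(0,n_0(k))$ with $n'=k$. Projection onto a box does not increase the maximum-norm distance to $w^*(s_k)$, so (10) follows. ∎

**Remark 1.** The number $B$ is used only to count corners on the short arcs that are actually predicted. It enters (10) through $\ell=O(Bpm\log(Bpm))$. The basic iteration may be replaced by any method with Property 1.

**Remark 2.** Suppose that a regular sequence is perturbed by noise of size at most $\eta\le1$ and remains in $\mathcal S$. The result is $(p,\Lambda+2^p,h+\eta^{1/p})$-regular. When the scheme is tuned for these values and $h,\eta$ are small, its error is $O(h^p+\eta)$.

### D. General convex constraint sets

The framework of [1] also admits balls and conic constraints. The derivatives of the solution may then blow up near a singular point, so Lemma 2 need not hold. An arbitrarily small loss of order is enough to deal with this.

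**Theorem 2.** In Assumption 1, let $f$ be only $C^2$ and semi-algebraic, and let the $\mathcal Z_i$ be any compact convex semi-algebraic sets. Assume that $w^*$ is a continuous branch of strongly regular KKT points near $\mathcal S$ and that Property 1 holds. Fix $p\ge2$, $\Lambda>0$ and $\varepsilon\in(0,1)$. Then Algorithm 2, with a single level and a higher but fixed interpolation degree, can be tuned so that
$$|\bar w_k-w^*(s_k)|=O(h^{p-\varepsilon})$$
after $O(h^{-\varepsilon/p})$ samples. This holds for small $h$, uniformly over $(p,\Lambda,h)$-regular sequences and over $|w_{\rm in}-w^*(s_0)|\le r/2$.

*Proof.* The proofs of Lemmas 1 and 4 apply unchanged. Take an integer $\nu>p^2/\varepsilon$, and replace $p$ by $\nu$ in Fit, keeping the predictor $\sigma_n$. Set $J=0$, $\omega=11^{\nu-1}$, $\tau_0=h^p$ and $\epsilon_0=3\kappa\tau_0$. Choose $m_0=O(\log(1/h))$ with $cq^{m_0}r\le\tau_0/\omega$, and let $\ell$ be a power of two in $[h^{-\varepsilon/p},2h^{-\varepsilon/p}]$. Then $\ell h\to0$.

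We use a derivative estimate familiar from Yomdin's parametrisation method [19]. The functions $y=w^*\circ\sigma_n$ belong to finitely many semi-algebraic families and are bounded by a constant $Y$. Hence there is a set $\Sigma$ of bounded cardinality, containing the ends of the window, between whose points all components of $y,y',\dots,y^{(\nu)}$ are continuous and monotone.

If a scalar function $u$ has a monotone derivative on $[t-\delta,t+\delta]$, then $|u'(t)|\le2\sup|u|/\delta$. Indeed, on one side of $t$ the derivative keeps its sign and has modulus at least $|u'(t)|$. Applying this $\nu$ times, with $\delta=d(t,\Sigma)/(2\nu)$, gives
$$|y^{(\nu)}(t)|\le Y\big(4\nu/d(t,\Sigma)\big)^\nu .$$
Put $D=4\nu(Y/\tau_0)^{1/\nu}$. If $\bar I$ lies at distance at least $D|I|$ from $\Sigma$, exact interpolation has error at most $\tau_0$, so the test succeeds as in Lemma 5. At each depth, only $O(D)$ intervals violate this condition.

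A job whose guess is within $r$ of $y$ therefore needs $O(h^{-p/\nu}\log^2(1/h))$ operations. For small $h$ this is less than $\ell$, because $p/\nu<\varepsilon/p$. Inequality (9) holds as before, and the bound in (11) becomes
$$3\kappa^2h^p+\lambda\Lambda(3\ell h)^p=O(h^{p-\varepsilon}).$$
For small $h$, the next guess is then again within $r$ of its target, and induction over the jobs applies. The final projection changes the error by at most a constant factor. ∎

## VI. Application to real-time NMPC

### A. Computational aspects

Under Assumption 1, $F(Q(t),\sigma_n(t))$ is a polynomial in $t$ of degree at most $(p-1)\deg F$. It is recovered exactly from $(p-1)\deg F+1$ evaluations of $F$. For a multiplier coordinate, $R_i=F_i$. For a coordinate with bounds $\underline z_i,\overline z_i$,
$$R_i=\operatorname{median}\big(Q_i-\overline z_i,\ F_i,\ Q_i-\underline z_i\big).$$
Testing $|R_i|\le\epsilon_j$ on an interval is thus a sign problem for a few univariate polynomials of fixed degree. In exact arithmetic, it is decided in a number of steps that is independent of $h$ and of the interval.

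Each agent can test its own coordinates. The only network-wide step is the conjunction of one bit per agent. Interpolation and prediction act coordinate-wise, and no KKT matrix is formed. In the setting of Theorem 2, quantifier elimination again decides the test at a cost independent of $h$, although this cost may be large.

For the bilinear NMPC problem of [1], $F$ has degree two. With $p=2$, the models are piecewise affine, and a test requires three evaluations of $F$ and the solution of scalar quadratic equations.

### B. Second-order accuracy in closed loop

In closed loop the parameter depends on the output of the optimiser, so its regularity has to be proven. Let the plant be $\dot x=\varphi(x,u,t)$, where $|\varphi|\le\bar v$ and
$$|\varphi(x,u,t)-\varphi(x',u',t')|\le\lambda_\varphi\big(|x-x'|+|u-u'|+|t-t'|\big).$$
Problem (1) is fixed, its parameter is the sampled state, and $u^*(s)$ consists of some coordinates of $w^*(s)$. The same coordinates of $\bar w_k$ give the input $u_k$, which is held for one period.

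The plant starts at sample $k_0=2\ell_J$ from a state $x_0$ in the interior of $\mathcal S$. The earlier samples are run off-line, with $w_{\rm in}=w^*(x_0)$ and
$$s_k=x_0+(k-k_0)h\,\varphi(x_0,u^*(x_0),0)\qquad(k\le k_0).$$

**Corollary 1.** Let Assumptions 1 and 2 and Property 1 hold. Tune Algorithm 2 for $p=2$ and $\Lambda=\max\{\bar v,\ \lambda_\varphi(\bar v+\lambda\bar v+3)\}$. For small $h$,
$$|\bar w_k-w^*(s_k)|\le4\kappa^2\Gamma\ell^2h^2\qquad(k\ge k_0)$$
for as long as the state remains in $\mathcal S$. On any fixed time interval on which both trajectories remain in $\mathcal S$, the state is within $O(h^2)$ of the one produced by exact NMPC with the same period.

*Proof.* Take $h$ so small that the stated bound is at most $h$, the off-line samples lie in $\mathcal S$, and $|w_{\rm in}-w^*(s_0)|\le r/2$. Clearly $|\Delta s_k|\le\bar vh$ for all $k$, and $\Delta^2s_k=0$ for $k\le k_0$.

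Suppose that the sequence is regular up to some $k\ge k_0$. By Theorem 1, the errors at samples $k_0,\dots,k$ are at most $h$. If $k>k_0$, then $|u_k-u_{k-1}|\le(\lambda\bar v+2)h$. Comparing the integrals of $\varphi$ over two consecutive periods gives
$$|\Delta^2s_{k+1}|\le h\lambda_\varphi\big(\bar vh+(\lambda\bar v+2)h+h\big)\le\Lambda h^2 .$$
If $k=k_0$, comparison with $\varphi(x_0,u^*(x_0),0)$ gives $|\Delta^2s_{k+1}|\le\lambda_\varphi(\bar v+2)h^2\le\Lambda h^2$. Regularity, and with it the first claim, follows by induction.

Let $d_k$ be the distance between the two closed-loop states at sample $k$. While $d_k\le r$, inequality (2) and Gronwall's lemma give $d_{k+1}\le(1+O(h))d_k+O(h^3)$. Since $d_{k_0}=0$, we obtain $d_k=O(h^2)$ over $O(1/h)$ samples. ∎

## VII. Example and lower bounds

Consider the program without equality constraints
$$f(z,s)=\tfrac12\sum_{i=1}^{n_z}z_i^2-\tfrac14\sum_{i=1}^{n_z-1}z_iz_{i+1}-sz_1,\qquad z_1\in[0,1],\quad z_i\in[-1,1]\ \ (i>1), \tag{12}$$
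with $\mathcal S=[-\frac14,\frac14]$. The two blocks are the odd and the even coordinates.

The Hessian is $\mathrm{Id}-G$, where $G$ is non-negative with row sums at most $\frac12$. Put $v=\sum_{a\ge0}G^ae_1$, so that $|v|\le2$ and $v_i\ge4^{1-i}$. For $|s|<\frac12$, the solution is $z^*(s)=\max\{s,0\}\,v$. It has a single active-set change, at $s=0$.

Each coordinate update has the form
$$z_i\leftarrow\text{projection onto its interval of }\ \frac{\alpha z_i+(Gz)_i+s\,(e_1)_i}{1+\alpha}, \tag{13}$$
where $\alpha$ is the weight of its block. Thus Property 1 holds with $c=1$ and $q=\max_i(\alpha_i+\frac12)/(\alpha_i+1)$. The map $z\mapsto z-R(z,s)$ is a contraction with factor $\frac12$. One may therefore take $\kappa=\lambda=2$, $r=\frac18$ and $B=p-1$, with any $\Gamma>0$ in Lemma 2. None of these constants depends on $n_z$, so Theorem 1 gives error $O(h^p)$ uniformly in $n_z$.

**Definition 3.** A *linear scheme with budget $N$* evaluates $T$ at most $N$ times per sample. Each starting point and each output is a linear combination of the initial point and earlier results of $T$, possibly followed by projection onto $\Omega$. The coefficients may be chosen in any way.

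This class contains the scheme of [1], continuation between measured parameters, extrapolated warm starts, one-step prediction-correction built on $T$, and Algorithm 2. The argument below adapts the chain construction for first-order methods [20].

**Theorem 3 (Lower bounds).** Let $h\le1/(8p)$ and $k_*=\lfloor1/(8h)\rfloor$. Apply to (12) a linear scheme with budget $N$, started at the exact solution $0$.

1. Let $H\ge0$ be an integer, $n_z=2MN(H+1)+1$ and $s_k=(k-k_*)h$. If at each sample $k$ the scheme uses only parameters $s\le s_{k+H}$, then its error at sample $k_*+1$ is at least $4^{-2MN(H+1)}h$.
2. Let $n_z=2MN+1$ and $s_k=(\max\{k-k_*,0\}\,h)^p$. If the scheme uses only parameters that are linear combinations of measured samples, then its error at sample $k_*+1$ is at least $4^{-2MN}h^p$.

Both sequences are $(p,1,h)$-regular up to sample $k_*+1$.

*Proof.* By (13), $T(0,s)=0$ for $s\le0$. Moreover, if $z$ is supported in $\{1,\dots,a\}$, then $T(z,s)$ is supported in $\{1,\dots,a+2M\}$ for every $s$. Linear combinations and projection do not enlarge supports.

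In the first case, all results up to sample $k_*-H$ are zero. At most $N(H+1)$ further evaluations are made up to sample $k_*+1$. The last coordinate of the output is therefore zero, whereas that of the solution is $hv_{n_z}\ge4^{1-n_z}h$.

In the second case, all parameters used up to sample $k_*$ are zero. The same argument applies with $N$ evaluations and $s_{k_*+1}=h^p$. Regularity of both sequences is immediate. ∎

With $N$ and $H$ fixed, a single problem therefore forces an error of order $h$. Conversely, an error bound $Ch^{1+\varepsilon}$ on the whole family (12) requires
$$N(H+1)\ge\frac{\varepsilon\log_4(1/h)-\log_4C}{2M}.$$
Algorithm 2 has $N=1$ and $H\le3\ell_J$. Within this class, its look-ahead is thus optimal up to a factor $\log\log(1/h)$. By the second bound, its order is optimal among fixed-budget schemes that predict the parameter linearly.

## VIII. Conclusion

For polynomial box-constrained programs with a regular solution branch, the first-order error of real-time splitting is not intrinsic. One operation per sample achieves order $p$ along $(p,\Lambda,h)$-regular parameter sequences, through arbitrary active-set changes, and order two in closed loop. For linear schemes with a fixed budget, any order above one requires a look-ahead of at least logarithmic length.

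The results are local, and the tuning uses problem constants. The error constant grows like $(B\log B)^p$ with the number $B$ of corners on a predicted arc, and we do not know whether this growth is necessary. Whether the loss $\varepsilon$ for general convex sets can be removed is also open. The scheme has not been tested numerically.
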